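\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\title{A short proof of Samorodnitsky's estimates for the linear
programming bounds on spherical codes and designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samorodnitsky estimated Delsarte's linear programming bound for
spherical codes from below, and the bound for spherical designs from
above. We give a short proof of both estimates in their
non-asymptotic form, for all the parameters that he allows.

The proof compares the Gegenbauer polynomials pointwise with a single
one of them, and then takes one $L^2$ norm. The comparison follows from
the three-term recurrence and the differential equation. No uniform
estimate for Jacobi polynomials is needed.

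The two asymptotic consequences follow. For a fixed acute angle and
growing dimension, the exponent of the bound for codes is at least the
mean of the volume exponent and the Kabatyansky--Levenshtein exponent.
For a fixed dimension $n\ge3$ and growing strength $k$, the bound for
designs has order $k^{n-1}$.
\end{abstract}

\section{Introduction}

Let $M(n,\theta)$ be the largest size of a spherical code of distance
$\theta$, that is, of a set of unit vectors in $\mathbb R^n$ with all
pairwise angles at least $\theta$. Let $N(n,k)$ be the smallest size of
a spherical design of strength $k$, that is, of a finite set of unit
vectors on which each polynomial of degree at most $k$ has the same
mean as on the whole sphere. We assume $n\ge3$ throughout. The constants
in $O$, $\Omega$ and $\Theta$ are absolute, unless a subscript says
otherwise.

A volume argument \cite{CS} shows that
$\frac1n\log M(n,\theta)\ge\log\frac1{\sin\theta}-o(1)$ for a fixed
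acute $\theta$. Bondarenko, Radchenko and Viazovska \cite{BRV} showed
that $N(n,k)=O_n(k^{n-1})$.

Bounds in the opposite direction come from Delsarte's method
\cite{Dels}. Put
\[
w(t)=(1-t^2)^{\frac{n-3}2},\qquad Z=\int_{-1}^1w(t)\,dt,\qquad
d\mu=Z^{-1}w(t)\,dt .
\]
Let $P_s=P_s^{\frac{n-3}2,\frac{n-3}2}$ be the Jacobi polynomials, which
are orthogonal for the weight $w$. Write
$\|P_s\|_2^2=\int_{-1}^1P_s^2w\,dt$ and $G_s=P_s/P_s(1)$. We expand every
polynomial as $F=\sum_{s\ge0}f_sG_s$, so that $F(1)=\sum_sf_s$ and
$f_0=\int F\,d\mu$. Define
\begin{align}
M_{LP}(n,\theta)&=\inf\{F(1):\ f_0=1,\ f_s\ge0\text{ for all }s,\
F\le0\text{ on }[-1,\cos\theta]\},\label{codeLP}\\
N_{LP}(n,k)&=\sup\{F(1):\ f_0=1,\ f_s\le0\text{ for }s\ge k,\
F\ge0\text{ on }[-1,1]\},\label{designLP}
\end{align}
with no restriction on the degree of $F$.\footnote{These are the
programs of \cite{Sam04}, with $F$ rescaled in the second one. The
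program for designs is more often written with the sign condition for
$s>k$ only. Its value is then $N_{LP}(n,k+1)$, so it is covered as well.}
Then $M(n,\theta)\le M_{LP}(n,\theta)$ and $N(n,k)\ge N_{LP}(n,k)$
\cite{DGS,KL}.

For a fixed acute $\theta$, Kabatyansky and Levenshtein \cite{KL} proved
that $\frac1n\log M_{LP}(n,\theta)\le H(\gamma)+o(1)$, where
\[
H(u)=(1+u)\log(1+u)-u\log u,\qquad
\gamma=\frac{1-\sin\theta}{2\sin\theta}.
\]
Delsarte, Goethals and Seidel \cite{DGS} proved that
$N_{LP}(n,k)=\Omega_n(k^{n-1})$, and Yudin \cite{Y} improved the
constant.

Samorodnitsky \cite{Sam04}, extending his work on binary codes
\cite{Sam01}, showed that there are limits to what (\ref{codeLP}) and
(\ref{designLP}) can give. Related limits were found by Navon and
Samorodnitsky \cite{NS} for binary codes, and by Torquato and
Stillinger \cite{TS} and Edwin \cite{Ed} for Euclidean packings.
Recently Salmon determined the exact exponent, as $n\to\infty$, of
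$M_{LP}$ for fixed $\theta$ \cite{Sal1}, and of $N_{LP}$ for $k$
proportional to $n$ \cite{Sal2}. In those regimes his results are
sharper than the ones in \cite{Sam04} and here. They require the
solution of obstacle problems by elliptic integrals.

Our subject is a simpler proof of the two main inequalities of
\cite{Sam04}, which hold at finite $n$. Let $x_s$ be the largest root of
$P_s$, and let $d_s$ be the dimension of the space of spherical harmonics
of degree $s$. Let $V(y)=\mu([y,1])$ be the relative area of a cap of
angular radius $\arccos y$.

\begin{proposition}\label{code}
Let $0<\theta<\pi/2$ and $\delta=\cos\theta$. For every $r\ge1$ such that
$x_r\le\delta-2n^{-1/2}$,
\[
M_{LP}(n,\theta)\ \ge\ \sqrt{\frac{d_r}{8r\,V(\delta)}}\ \ge\
\Omega\left(\frac1{r^{1/2}n^{1/4}}\right)
\left(\frac1{1-\delta^2}\right)^{\frac{n-1}4}\frac{P_r(1)}{\|P_r\|_2}.
\]
\end{proposition}

\begin{proposition}\label{design}
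Let $k\ge1$, and let $\ell$ be the even number among $k$ and $k+1$. Put
$y=x_\ell+(1-x_\ell)/n$ and $D_\ell=d_0+\dots+d_{\ell-1}$. Then
\[
N_{LP}(n,k)\ \le\ \sqrt{\frac{12n\,D_\ell}{V(y)}}\ \le\
O(k)\left(\frac1{1-x_\ell^2}\right)^{\frac{n-2}4}
\frac{P_\ell(1)}{\|P_\ell\|_2}.
\]
\end{proposition}

These contain Propositions 1.1 and 1.2 of \cite{Sam04}. The first of
those is stated for $n\ge7$ and the largest admissible $r$, with the
smaller factor $1/(rn^{1/2})$ and the smaller exponent $\frac{n-4}4$. The
second is stated for $n\ge6$, with $x_\ell$ replaced by the largest root
$\rho$ of $P_\ell^{\frac{n-5}2,\frac{n-5}2}$. We have $x_\ell<\rho$,
since the positive roots of $P_\ell^{\alpha,\alpha}$ decrease as
$\alpha>-1$ increases \cite[(6.21.3)]{Sz}.

The two corollaries of \cite{Sam04} follow as well.

\begin{corollary}\label{codeasym}
For a fixed $0<\theta<\pi/2$ and $n\to\infty$,
\[
\frac1n\log M_{LP}(n,\theta)\ge
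\frac12\left(\log\frac1{\sin\theta}+H(\gamma)\right)-o(1).
\]
\end{corollary}

\begin{corollary}\label{designasym}
For $n\ge3$ and all $k$ sufficiently large in terms of $n$,
\[
N_{LP}(n,k)\le
O\left(n^{-1/2}\Big(\frac{\sqrt{2e}}n\Big)^{n-2}k^{n-1}\right).
\]
\end{corollary}

In \cite{Sam04} the last bound appears with $n-3$ in place of $n-2$,
which is weaker by a factor of order $n$. Together with \cite{DGS}, either
version gives $N_{LP}(n,k)=\Theta_n(k^{n-1})$.

We keep one idea from \cite{Sam01,Sam04}: split the problem at the edge
of the region where the polynomials oscillate, and cancel the
non-oscillating part with the single constraint $F(\delta)\le0$, or
$f_\ell\le0$. To carry this out, \cite{Sam04} uses the uniform bound for
Jacobi polynomials of Nevai, Erd\'elyi and Magnus \cite{NEM}, the
analysis of $P_s'/P_s$ in \cite{ABL}, two-sided estimates for $x_s$, a
bound for the tail of the series $\sum\|P_s\|_2/P_s(1)$, and a separate
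monotonicity lemma for designs.

We need none of these, because we estimate only \emph{ratios} of values
of the polynomials. For codes, this shows that each feasible $F$
satisfies
\[
F(t)\le\sqrt{8r}\,F(1)\,G_r(t)\qquad(\delta\le t\le1),
\]
and it remains to integrate over the cap. For designs, the same argument
with degree and variable exchanged shows that each feasible $F$ satisfies
\[
f_s\le\sqrt{12n}\,d_s\,G_s(y)\qquad(0\le s<\ell),
\]
and it remains to sum over $s$. In both cases the exponentially large
factors enter only at the last step, through orthogonality.
(Cauchy--Schwarz on the excluded ball is also the last step of the
Euclidean argument in \cite{Ed}, where the main input is the sharp
Hausdorff--Young inequality.)

Section~\ref{prelim} lists the textbook formulas that we use and proves
two short lemmas. Section~\ref{seccode} treats codes, and
Section~\ref{secdesign} treats designs.

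\section{Preliminaries}\label{prelim}

\noindent{\bf Normalization} \cite[\S4.7]{Sz}\\
We have $Z=\Theta(n^{-1/2})$, and
\begin{align}
&\int G_s^2\,d\mu=\frac1{d_s},\qquad\text{that is,}\qquad
d_s=Z\,\frac{P_s(1)^2}{\|P_s\|_2^2},\label{norm}\\
&d_s=\binom{s+n-1}{n-1}-\binom{s+n-3}{n-1}
=\frac{(2s+n-2)\,(s+n-3)!}{s!\,(n-2)!}.\label{dim}
\end{align}
Evaluating $\int_y^1t\,d\mu$ gives, for $0\le y\le1$,
\begin{equation}\label{cap}
y\,V(y)\le\frac{(1-y^2)^{\frac{n-1}2}}{(n-1)Z}\le V(y).
\end{equation}

\noindent{\bf Differential equation and recurrence}
\cite[(4.7.5), (4.7.27)]{Sz}\\
We have $G_0=1$, $G_1=t$ and $G_s(-t)=(-1)^sG_s(t)$. For $s\ge1$, with
$\lambda_s=s(s+n-2)$,
\begin{align}
&(1-t^2)G_s''-(n-1)tG_s'+\lambda_sG_s=0,\label{ode}\\
&(1-t^2)G_s'=s\,(G_{s-1}-tG_s)=(s+n-2)(tG_s-G_{s+1}).\label{rec}
\end{align}
For the ratios $q_s=G_s/G_{s-1}$, the last equality reads
\begin{equation}\label{ratio}
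(s+n-2)\,q_{s+1}=(2s+n-2)\,t-\frac s{q_s},\qquad q_1=t.
\end{equation}

\noindent{\bf Roots} \cite[\S3.3]{Sz}\\
All $s$ roots of $G_s$ lie in $(-1,1)$, and $0=x_1<x_2<\cdots$. On
$[x_s,1]$ the polynomial $G_s$ is a product of nonnegative increasing
linear factors. Hence it is increasing and convex there.

\medskip
\noindent{\bf Monotonicity}\\
For $s\ge1$ and $t\in[-1,1]$, let
\[
E_s(t)=G_s(t)^2+\frac{1-t^2}{\lambda_s}\,G_s'(t)^2\ \ge\ G_s(t)^2 .
\]
Both propositions rest on the next lemma, whose ingredients are
classical. Part (a) is a form of the interlacing of roots. Part (b) uses
an identity of the kind used by Sz\'asz \cite{Sza} to compare extrema in
consecutive degrees. Part (c) is Sonin's argument \cite[\S7.31]{Sz}.

\begin{lemma}\label{mono}\mbox{}
\begin{itemize}
\item[\rm(a)] For $m\ge1$ and $0\le s\le m$, the ratio $G_s/G_m$ is
positive and nonincreasing on $(x_m,1]$.
\item[\rm(b)] $E_s(t)$ is nonincreasing in $s$.
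\item[\rm(c)] $E_s(t)$ is even in $t$ and nondecreasing in $|t|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $(x_m,1]$ the ratios $q_1,\dots,q_m$ are positive. By
(\ref{ratio}) and induction, they are increasing. Now use
$G_m/G_s=q_{s+1}\cdots q_m$.

(b) We have $E_s(\pm1)=1$. For $|t|<1$, use (\ref{rec}) and
$s^2\le\lambda_s\le(s+n-2)^2$, in degrees $s$ and $s+1$:
\begin{align*}
(1-t^2)E_s&\ge(1-t^2)G_s^2+(tG_s-G_{s+1})^2\\
&=(1-t^2)G_{s+1}^2+(G_s-tG_{s+1})^2\ \ge\ (1-t^2)E_{s+1}.
\end{align*}

(c) Evenness is clear, and (\ref{ode}) gives
$E_s'(t)=2(n-2)\,t\,G_s'(t)^2/\lambda_s$.
\end{proof}

The second lemma is a weak form of a standard bound; see \cite{Lev}. It
is used only to evaluate our estimates, and plays no part in the first
inequality of either proposition.

\begin{lemma}\label{root}
For $s\ge1$ we have $(1-x_s^2)^{-1/2}\le1+\frac{2s}{n-2}$.
\end{lemma}

\begin{proof}
Put $c=\sqrt{s/(s+n-2)}<1$ and
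$\tau_j=\frac{j/c+(j+n-2)c}{2j+n-2}$. These weighted means of $1/c$ and
$c$ increase with $j$, starting from $\tau_0=c$. Let $t\ge\tau_s$. Then
$q_1(t)\ge c$, and for $j<s$ the inequality $q_j(t)\ge c$ implies
$q_{j+1}(t)\ge c$, by (\ref{ratio}) and $t\ge\tau_j$. So $G_s(t)>0$. Thus
$x_s<\tau_s=2\sqrt{s(s+n-2)}/(2s+n-2)$, which gives the claim.
\end{proof}

\section{Bounding $M_{LP}(n,\theta)$ from below}\label{seccode}

\begin{proof}[Proof of Proposition~\ref{code}]
Let $t\in[\delta,1]$. Each of the $r$ roots $z$ of $G_r$ satisfies
$t-z\ge2n^{-1/2}$, so $0<G_r'(t)/G_r(t)=\sum_z\frac1{t-z}\le r\sqrt n/2$.
By Lemma~\ref{mono}(b) and $\lambda_r\ge r(n-1)$, for all $s\ge r$,
\begin{equation}\label{high}
G_s(t)^2\le E_r(t)\le\Big(1+\frac{r^2n}{4\lambda_r}\Big)G_r(t)^2
\le2r\,G_r(t)^2 .
\end{equation}
It follows that
\begin{equation}\label{keycode}
\frac{G_s(t)}{G_r(t)}-\frac{G_s(\delta)}{G_r(\delta)}\le\sqrt{8r}
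\qquad\text{for all }s\ge0\text{ and }\delta\le t\le1.
\end{equation}
Indeed, for $s\le r$ the left side is nonpositive by
Lemma~\ref{mono}(a). For $s>r$ each fraction is at most $\sqrt{2r}$ in
absolute value, by (\ref{high}).

Let $F$ be feasible for (\ref{codeLP}). Multiply (\ref{keycode}) by
$f_s\ge0$ and sum over $s$. Since $F(\delta)\le0$, we get
$F(t)\le\sqrt{8r}\,F(1)\,G_r(t)$ on $[\delta,1]$. Since $F\le0$ on
$[-1,\delta]$, Cauchy--Schwarz and (\ref{norm}) give
\[
1=\int_{-1}^1F\,d\mu\le\sqrt{8r}\,F(1)\int_\delta^1G_r\,d\mu
\le\sqrt{8r}\,F(1)\sqrt{\frac{V(\delta)}{d_r}} .
\]
This is the first inequality.

For the second, substitute $d_r=\Theta(n^{-1/2})P_r(1)^2/\|P_r\|_2^2$ and
$V(\delta)\le O(1)(1-\delta^2)^{\frac{n-1}2}$. The latter follows from
(\ref{cap}), because $\delta\ge2n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{codeasym}]
Fix $0<\beta<\gamma$ and take $r=\lfloor\beta n\rfloor$. By
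Lemma~\ref{root},
\[
\limsup_{n\to\infty}\,(1-x_r^2)^{-1/2}\le1+2\beta<1+2\gamma
=(1-\delta^2)^{-1/2}.
\]
So Proposition~\ref{code} applies for large $n$. We have
$V(\delta)\le O(1)\sin^{n-1}\theta$, and $\frac1n\log d_r\to H(\beta)$ by
(\ref{dim}) and Stirling's formula. Therefore
\[
\liminf_{n\to\infty}\frac1n\log M_{LP}(n,\theta)\ge
\frac12\Big(\log\frac1{\sin\theta}+H(\beta)\Big).
\]
Now let $\beta\to\gamma$.
\end{proof}

\section{Bounding $N_{LP}(n,k)$ from above}\label{secdesign}

\begin{proof}[Proof of Proposition~\ref{design}]
The counterpart of (\ref{high}) is
\begin{equation}\label{inner}
G_s(t)^2\le3n\,G_s(y)^2\qquad\text{for }0\le s\le\ell\text{ and }|t|\le y.
\end{equation}
This is clear if $s=0$. It is also clear if $x_s\le|t|\le y$, since $G_s$
increases on $[x_s,1]$. Suppose that $|t|\le x_s$. From $x_s\le x_\ell$
we have $y-x_s\ge(1-x_s)/n$, and from (\ref{ode}) we have
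$G_s'(1)=\lambda_s/(n-1)$. So the convexity of $G_s$ on $[x_s,1]$ gives
\[
0\le G_s'(x_s)\le\frac{n\,G_s(y)}{1-x_s}\qquad\text{and}\qquad
\frac1{1-x_s}\le\frac{\lambda_s}{n-1}.
\]
By Lemma~\ref{mono}(c),
\[
G_s(t)^2\le E_s(x_s)=\frac{1-x_s^2}{\lambda_s}\,G_s'(x_s)^2
\le\frac{2n^2\,G_s(y)^2}{\lambda_s(1-x_s)}
\le\frac{2n^2}{n-1}\,G_s(y)^2 ,
\]
which proves (\ref{inner}).

It follows that
\begin{equation}\label{keydesign}
\frac{G_s(t)}{G_s(y)}-\frac{G_\ell(t)}{G_\ell(y)}\le\sqrt{12n}
\qquad\text{for all }-1\le t\le1\text{ and }0\le s\le\ell.
\end{equation}
Indeed, for $t\ge y$ the left side is nonpositive by
Lemma~\ref{mono}(a). The same holds for $t\le-y$, since there
$G_s(t)\le G_s(-t)$ and $G_\ell(t)=G_\ell(-t)$. For $|t|\le y$ each
fraction is at most $\sqrt{3n}$ in absolute value, by (\ref{inner}).

Let $F$ be feasible for (\ref{designLP}). Integrate (\ref{keydesign})
against the probability measure $F\,d\mu$. Since
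$\int G_sF\,d\mu=f_s/d_s$ and $f_\ell\le0$, we get
$f_s\le\sqrt{12n}\,d_sG_s(y)$ for $s<\ell$. Hence
\[
F(1)\le\sum_{s<\ell}f_s\le\sqrt{12n}\,K(y),\qquad\text{where }
K=\sum_{s<\ell}d_sG_s .
\]
The polynomial $K$ is positive and increasing on $[y,1]$, so
\[
K(y)^2\,V(y)\le\int_{-1}^1K^2\,d\mu=D_\ell .
\]
This gives the first inequality.

For the second, summing (\ref{dim}) gives
$D_\ell=\frac{2\ell+n-3}{2\ell+n-2}\cdot\frac{\ell\,d_\ell}{n-1}
\le\frac{\ell\,d_\ell}{n-1}$. Also $1-y^2\ge\frac{n-1}n(1-x_\ell^2)$ and
$\big(\frac n{n-1}\big)^{\frac{n-1}2}\le\sqrt e$. So by (\ref{cap}),
\begin{equation}\label{explicit}
\frac{12n\,D_\ell}{V(y)}\le
20\,nZ\,\ell\,d_\ell\,(1-x_\ell^2)^{-\frac{n-1}2}.
\end{equation}
Here $nZd_\ell=O(1)P_\ell(1)^2/\|P_\ell\|_2^2$ by (\ref{norm}), and
$\ell\,(1-x_\ell^2)^{-1/2}=O(k^2)$ by Lemma~\ref{root}. Taking square
roots completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{designasym}]
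Put $m=n-2$ and let $k\to\infty$. By (\ref{dim}), $d_\ell\sim2k^m/m!$. So
(\ref{explicit}) and Lemma~\ref{root} give, for large $k$,
\[
N_{LP}(n,k)^2\le O(\sqrt m)\,\frac{k^{m+1}}{m!}
\Big(\frac{2k}m\Big)^{m+1}
\le O\Big(\frac1m\Big)\Big(\frac{2e}{m^2}\Big)^mk^{2n-2},
\]
where we used $m!\ge\sqrt m\,(m/e)^m$. The claim follows, since
$(n/m)^m\le e^2$ and $m\ge n/3$.
\end{proof}

\end{document}
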